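# Secure Sampling with Sublinear Communication, by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Dachman-Soled, Gordon, Liu and Yerukhimovich showed that two parties can securely draw an $L_2$ sample from the sum of their private vectors, in constant rounds and with polylogarithmic communication. We give a short proof of this theorem, for every constant $L_p$, consisting of one counting argument and one reduction to IND-CPA security. It needs no oblivious-sampling subprotocol, biased coin or real arithmetic. We also give a one-paragraph proof of their impossibility theorem for product sampling. Finally, the same counting argument gives product sampling with a quadratically better dependence on the inner product, which closes a gap left open in their work up to polylogarithmic factors.

## 1 Introduction

Sampling an item according to its weight is a basic step in the analysis of large data sets. When the weights are split between two parties, one would like to take this step without revealing them and without transmitting them all.

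Let $P_1$ and $P_2$ hold non-negative vectors $\mathbf a=(a_1,\dots,a_n)$ and $\mathbf b=(b_1,\dots,b_n)$. Choi et al. [3] study the following distributions on $[n]$:

- $L_p$ distribution: index $i$ has probability proportional to $(a_i+b_i)^p$.
- Product distribution: index $i$ has probability proportional to $a_ib_i$.

Their main positive result is that threshold fully homomorphic encryption (FHE) gives secure $L_2$ sampling in constant rounds with $\tilde O(1)$ communication [3, Theorem 3 and Section 3.2]. The proof builds three intermediate functionalities: oblivious sampling from one vector, a secret-shared biased coin, and $L_1$ sampling with secret-shared output. It then corrects the $L_1$ samples with a second biased coin and gives a further simulation for the resulting protocol.

### 1.1 Our Work

The positive theorems of [3] are phrased in terms of particular protocols. We obtain their guarantees with different protocols, under the same assumption and in the same semi-honest model. No lemma of [3] is used. As there, communication bounds suppress fixed polynomial factors in the security parameter and the precision of the weights.

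**$L_p$ sampling.** For every constant $p$, we prove that $L_p$ sampling can be securely realized in constant rounds with $O(\log n)$ communication (Theorem 1). This covers both the $L_1$ and the $L_2$ theorem of [3]. All three intermediate functionalities and both coins disappear. The entire proof is in Section 2.

**Product sampling.** The remaining sections show that the other sampling results of [3] also have short proofs. For non-zero vectors, write
$$\rho=\frac{\langle\mathbf a,\mathbf b\rangle}{\|\mathbf a\|_1\|\mathbf b\|_1}.$$
We reprove the impossibility theorem [3, Theorem 5] with a single call to the sampler (Theorem 3). We then sample with communication $O(\log n/\sqrt\rho)$ while leaking only $\rho$ (Theorem 4). The bound in [3, Section 4.2] is $O(\log n/\rho)$. So sublinear communication is possible for $\rho=\omega(\log^2 n/n^2)$ and impossible at $\rho=\Theta(1/n^2)$. Up to polylogarithmic factors, this answers the question in [3, footnote 4].

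**Constant-round product sampling.** Under either of the promises used in [3, Section 5], we obtain constant rounds with no leakage and without the Johnson–Lindenstrauss transform (Theorem 5). We do not revisit the application to differential privacy.

### 1.2 Technical Overview

**A lottery.** Suppose we want index $i$ with probability proportional to an integer $g_i$ that depends on both inputs. Each party issues tickets labelled $i$, using only its own input, so that together they issue at least $g_i$. The first $g_i$ tickets with label $i$ are declared winners. The label of a uniformly random winning ticket then has exactly the desired distribution.

Drawing a ticket takes one random integer. That integer does the work of three random choices in [3]: which party proposes, which index it proposes, and whether the proposal is accepted.

**Hiding the draw.** The parties run the whole lottery under a key that neither holds, with the random integers encrypted too. Only the final answer is decrypted. Since no intermediate value is opened or secret-shared, one simulation suffices: encrypt zeros in place of everything the corrupted party does not know.

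### 1.3 Related Work

**Private sampling.** The closest work is [3], and we know of no other proof of its $L_2$ theorem. The lottery is an integer form of von Neumann's rejection sampling [14]. Dominating $(a_i+b_i)^p$ by a multiple of $a_i^p+b_i^p$ is the idea of [3], and we keep it. Earlier, Indyk and Woodruff [7], Ishai et al. [8] and Woodruff [15] used private sampling of coordinates in sublinear-communication protocols.

**Computing under a shared key.** Naor and Nissim [11] studied how to make a protocol secure while preserving its communication. Doing so with FHE [5] and a shared secret key is a standard technique; see [1,4]. Lemma 2 is an instance of it, and we include a full proof.

**Product distributions.** The input encoding in Theorem 3 is that of [3]. Deciding disjointness by inspecting the sampled coordinate is a known device, used for example by Song, Xie and Zhou [13] for softmax sampling in streams. Treating large entries separately, as in Lemma 3, is also standard. Gopalan et al. [6] study the different problem of estimating $\rho$ to within an additive error.

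## 2 Two-party $L_p$ Sampling

**Assumptions.** Let $\lambda$ be the security parameter. The weights are $\ell$-bit fixed-point numbers, so after a common rescaling they are integers in $[0,2^\ell)$. Both $n$ and $\ell$ are polynomially bounded in $\lambda$. Appendix A recalls FHE, semi-honest security and the circuit-evaluation functionality $\mathcal F_{2PC}$. Our communication bounds include the sizes of the circuits given to $\mathcal F_{2PC}$.

**Ideal functionality.**

> **$\mathcal F_{L_p}$: two-party $L_p$ sampling**
>
> 1. Take $\mathbf a$ from $P_1$ and $\mathbf b$ from $P_2$.
> 2. Give both parties an index $i$, drawn with probability proportional to $(a_i+b_i)^p$. If both vectors are zero, give them $\bot$.

### 2.1 A non-private lottery

Let $u_i,v_i,g_i$, for $i\in[n]$, be non-negative integers of $O(\ell+\log n)$ bits. Suppose that $P_1$ knows the $u_i$, that $P_2$ knows the $v_i$, and that $P_1$ can efficiently compute $g_i$ once it is told $b_i$. Suppose also that
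$$g_i\le u_i+v_i\qquad\text{for all } i. \tag{1}$$
Put $U=\sum_i u_i$, $V=\sum_i v_i$, $T=U+V$ and $G=\sum_i g_i$.

**Tickets.** Party $P_1$ owns the tickets $(1,i,s)$ with $1\le s\le u_i$, and $P_2$ owns the tickets $(2,i,s)$ with $1\le s\le v_i$. We call $i$ the *label* and order the $T$ tickets lexicographically. A ticket *wins* if it is among the first $g_i$ tickets with its label $i$. Explicitly, $(1,i,s)$ wins if $s\le g_i$, and $(2,i,s)$ wins if $u_i+s\le g_i$.

The tickets are never listed. If $t\le U$, then $P_1$ finds the $t$-th ticket by comparing $t$ with the prefix sums of the $u_i$. Otherwise $P_2$ finds it by comparing $t-U$ with the prefix sums of the $v_i$.

> **Protocol 1.** Lottery with $m$ draws
>
> **Common randomness:** uniform $(h+\lambda)$-bit integers $R_1,\dots,R_m$, where $2^h$ is a public upper bound on $T$ and $h=O(\ell+\log n)$.
>
> 1. The parties exchange $U$ and $V$. If $T=0$, all later messages are zeros and the output is $\bot$.
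> 2. For all $r\in[m]$ in parallel:
>    - (a) The owner of ticket number $1+(R_r\bmod T)$ sends that ticket, and the other party sends zeros. Let $i$ be its label.
>    - (b) $P_2$ sends $b_i$, and $P_1$ checks whether the ticket wins.
> 3. $P_1$ outputs the label of the first winning draw, or $\bot$ if there is none.

The protocol has three rounds. Its messages and randomness total $O(m\log n)$ bits.

**Lemma 1.** *Let $T>0$. Up to statistical distance $m2^{-\lambda}$, Protocol 1 outputs $\bot$ with probability $(1-G/T)^m$, and otherwise outputs an index distributed proportionally to $g_i$.*

*Proof.* Each $R_r\bmod T$ is within $2^{-\lambda}$ of uniform, so we may assume that the tickets drawn are uniform. By (1), exactly $g_i$ tickets with label $i$ win. Hence each draw loses with probability $1-G/T$, and
$$\Pr[\text{the output is } i]=\frac{g_i}{T}\sum_{r=1}^m(1-G/T)^{r-1}.$$
The sum does not depend on $i$. □

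### 2.2 Secure sampling from FHE

Let $\pi$ be a non-private protocol with inputs $x_1,x_2$ that is deterministic given a common uniform string $R$. Call $\pi$ *straight-line* if the order and lengths of its messages are fixed in advance, and polynomial-size circuits compute the messages and $P_1$'s output $y=f(x_1,x_2;R)$. Protocol 1 is straight-line. We write $[\![z]\!]$ for a bitwise encryption of $z$.

> **Protocol 2.** Running $\pi$ under encryption, in the $\mathcal F_{2PC}$-hybrid model
>
> 1. One call to $\mathcal F_{2PC}$ generates a key pair $(pk,sk)$ and a uniform $R$. Each party receives $pk$, $[\![R]\!]$ and one share of a random XOR-sharing of $sk$.
> 2. Each $P_j$ computes $[\![x_j]\!]$ and keeps it. The parties run $\pi$ homomorphically, sending each message in encrypted form. At the end, $P_1$ holds $[\![y]\!]$.
> 3. A second call to $\mathcal F_{2PC}$ takes $[\![y]\!]$ and the two shares, decrypts, and gives $y$ to both parties.

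If $R$, the messages of $\pi$ and $y$ total $c$ bits, then Protocol 2 has communication $O(c)$. It adds a constant number of rounds.

**Lemma 2.** *If $\pi$ is straight-line and the FHE scheme is IND-CPA secure, then Protocol 2 securely realizes the functionality that picks a uniform $R$ and gives both parties only $f(x_1,x_2;R)$.*

*Proof.* By correctness of the scheme, we may take the real output to be $y=f(x_1,x_2;R)$, at the cost of a negligible error. Let $P_j$ be corrupted, and let $x'$ be the other party's input.

For a string $z$ of length $|x'|+|R|$, let $\mathsf{View}(z,y)$ be what $P_j$ sees in the following experiment. Take a fresh $pk$ and give $P_j$ a uniform key share. Use an encryption of $z$ as the pair $([\![x']\!],[\![R]\!])$, encrypt $x_j$, and run both sides of Step 2. Return $y$ in Step 3. This experiment never uses $sk$, and it uses $z$ only through its encryption.

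A single real key share is uniform and independent of the keys and ciphertexts. So the real view and output are distributed as
$$\big(\mathsf{View}((x',R),y),\ y\big).$$
The simulator, given $x_j$ and $y$, outputs $\mathsf{View}(\mathbf 0,y)$. So the ideal view and output are distributed as
$$\big(\mathsf{View}(\mathbf 0,y),\ y\big).$$
A distinguisher for these pairs breaks IND-CPA security. The reduction picks $R$, computes $y$ in the clear, submits the messages $(x',R)$ and $\mathbf 0$, and runs the experiment on the challenge ciphertext. □

By the definition of security, the same simulator works for any functionality whose output is statistically close to $f(x_1,x_2;R)$.

**Theorem 1.** *Assume IND-CPA secure FHE, which threshold FHE provides. For every constant integer $p\ge1$, the functionality $\mathcal F_{L_p}$ can be realized with semi-honest security in the $\mathcal F_{2PC}$-hybrid model, in $O(1)$ rounds and with $O(\log n)$ communication.*

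*Proof.* Use Protocol 1 with
$$g_i=(a_i+b_i)^p,\qquad u_i=(2a_i)^p,\qquad v_i=(2b_i)^p,\qquad m=2^{p+1}\lambda .$$
Condition (1) holds because $a_i+b_i\le\max(2a_i,2b_i)$. If $T=0$, both vectors are zero and the output $\bot$ is correct. Otherwise $u_i,v_i\le2^pg_i$ gives $G/T\ge2^{-p-1}$, so $(1-G/T)^m\le e^{-\lambda}$. By Lemma 1, the output is within $e^{-\lambda}+m2^{-\lambda}$ of the $L_p$ distribution. Now apply Lemma 2. □

*Remark 1.* For a rational constant $p>0$, replace $x^p$ by $\varphi(x)=\lfloor2^\lambda x^p\rfloor$ and take $m=\lceil2^{p+2}\lambda\rceil$. On non-negative integers, $\varphi$ is non-decreasing and $\varphi(2x)\le2^{p+1}\varphi(x)$, so the proof applies. Rounding multiplies each non-zero weight by a factor in $[1-2^{-\lambda},1]$, which changes the distribution negligibly.

## 3 Two-party Product Sampling

From now on both vectors are non-zero, as in [3], where they are normalized. The functionality $\mathcal F_{\mathsf{prod}}$ gives both parties an index drawn proportionally to $a_ib_i$, or $\bot$ if $\rho=0$. All security claims use the assumption and model of Theorem 1.

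### 3.1 Impossibility in general

For $x,y\in\{0,1\}^n$, the problem $\mathsf{DISJ}^n$ asks whether there is no $i$ with $x_i=y_i=1$. Like [3], we use its classical lower bound.

**Theorem 2 ([9,12]).** *A randomized protocol that solves $\mathsf{DISJ}^n$ with probability at least $2/3$ on every input has communication $\Omega(n)$.*

A vector is *$\gamma$-heavy* if all its entries lie in $[\gamma,1]$. In this subsection we do not rescale weights to integers.

**Theorem 3.** *Let $0<\gamma\le1/(2n)$. If product sampling on $\gamma$-heavy vectors is possible with $C$ bits of communication, then $\mathsf{DISJ}^n$ can be solved with probability at least $2/3$ using $C+2$ bits. If the sampler has statistical error at most $1/6$, then $2(C+2)$ bits suffice. In both cases $C=\Omega(n)$.*

*Proof.* The parties replace every $0$ in $x$ and $y$ by $\gamma$ and sample an index $i$. They exchange $x_i$ and $y_i$, and answer "intersecting" exactly when both are $1$. On disjoint inputs they never err. Otherwise, some common index has weight $1$, while every index that is not common has weight at most $\gamma$. So they sample a common index with probability at least $1/(1+n\gamma)\ge2/3$. With statistical error $1/6$, this probability is at least $1/2$, and two runs raise it to $3/4$. □

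*Remark 2.* Let $1/n^2\le\delta\le1/2$. Even under the promise $\rho\ge\delta$, sampling needs $\Omega(1/\sqrt\delta)$ bits, for weights of $O(\log n)$-bit precision. To see this, let $d$ be the largest power of two with $2d^2\le1/\delta$, and let $\gamma=1/(2d)$. Pad $\gamma$-heavy vectors of length $d$ with zeros. They satisfy $\langle\mathbf a,\mathbf b\rangle\ge\gamma\|\mathbf a\|_1$ and $\|\mathbf b\|_1\le d$, so $\rho\ge1/(2d^2)\ge\delta$. Now apply Theorem 3 in dimension $d$.

### 3.2 Sampling that leaks only the inner product

For an integer $1\le k\le n$, define
$$q_k(\rho)=\begin{cases}(1-k\rho/2)^{2\lambda k}&\text{if }\rho<1/k^2,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 3.** *There is a constant-round protocol $\Pi_k$, with communication $O(k\log n)$, that securely realizes the following functionality: output $\bot$ with probability $q_k(\rho)$, and otherwise output a product sample.*

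*Proof.* By Lemma 2, it suffices to give a straight-line protocol whose output is statistically close to this.

The parties exchange their $L_1$ norms, and multiply $\mathbf a$ by $k\|\mathbf b\|_1$ and $\mathbf b$ by $k\|\mathbf a\|_1$. This changes neither $\rho$ nor the product distribution. Both vectors now have the same sum $N$, which is a multiple of $k$.

Next, $P_1$ sends its $k$ largest entries with their positions. These include every entry above $N/k$, so $P_2$ can compute and send back
$$M=\max\Big\{N/k,\ \max_i\min(a_i,b_i)\Big\}.$$
The parties then run Protocol 1 with
$$g_i=a_ib_i,\qquad u_i=Ma_i,\qquad v_i=Mb_i,\qquad m=2\lambda k.$$
Condition (1) holds because $a_ib_i\le M\max(a_i,b_i)$. We have $G=\rho N^2$ and $T=2MN$. Moreover, for every $i$,
$$\min(a_i,b_i)^2\le a_ib_i\le\rho N^2 .$$
If $\rho<1/k^2$, this gives $M=N/k$, so $G/T=k\rho/2$ exactly. If $\rho\ge1/k^2$, it gives $M\le\sqrt\rho\,N$, so $G/T\ge\sqrt\rho/2\ge1/(2k)$ and $(1-G/T)^m\le e^{-\lambda}$. In both cases Lemma 1 completes the proof. □

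**Theorem 4.** *$\mathcal F_{\mathsf{prod}}$ can be securely realized with leakage $\rho$. The protocol uses $O(K\log n)$ communication and $O(\log 2K)$ rounds, where $K=\min(n,1/\sqrt\rho)$. These bounds hold in expectation and with all but negligible probability.*

*Proof.* Run $\Pi_k$ for $k=1,2,4,\dots$ while $k\le n$, and stop at the first output other than $\bot$. If all of these stages fail, run one last stage under Protocol 2: $P_1$ sends all of $\mathbf a$, and the parties run Protocol 1 with $u_i=0$, $v_i=g_i=a_ib_i$ and $m=1$. Every ticket wins, so this stage realizes $\mathcal F_{\mathsf{prod}}$ with communication $O(n)$.

By sequential composition, we may replace each stage by its functionality. A party then sees only a run of $\bot$'s followed by the output. The distribution of the stopping stage is determined by the numbers $q_k(\rho)$. Conditioned on any stopping stage, the output is distributed as in $\mathcal F_{\mathsf{prod}}$. The two are therefore independent, and a simulator that knows $\rho$ can draw the stopping stage itself.

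Except with negligible probability, the protocol stops no later than the first stage with $k\ge1/\sqrt\rho$. If there is no such stage, then $K>n/2$. Summing the geometrically growing costs gives the stated bounds. They also hold in expectation, because the worst case costs only $O(n\log n)$. □

## 4 Constant-Round Product Sampling

The constant-round protocol of [3] assumes lower bounds on both $\rho$ and
$$\cos(\mathbf a,\mathbf b)=\frac{\langle\mathbf a,\mathbf b\rangle}{\|\mathbf a\|_2\|\mathbf b\|_2}.$$
It leaks the inner product and both $L_2$ norms. With the lottery, either promise suffices and nothing beyond the public promise is leaked.

**Theorem 5.** *$\mathcal F_{\mathsf{prod}}$ can be securely realized in constant rounds, without leakage, with communication*

1. *$O(\log n/\sqrt\delta)$ under a public promise $\rho\ge\delta$, where $\delta\ge1/n^2$;*
2. *$O(\log n/\kappa)$ under a public promise $\cos(\mathbf a,\mathbf b)\ge\kappa$, where $\kappa\ge1/n$.*

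*Proof.* For the first claim, run $\Pi_k$ with $k=\lceil1/\sqrt\delta\rceil$.

For the second, the parties exchange $A=\|\mathbf a\|_2^2$ and $B=\|\mathbf b\|_2^2$ and run Protocol 1 with
$$g_i=2\lfloor\sqrt{AB}\rfloor\,a_ib_i,\qquad u_i=Ba_i^2,\qquad v_i=Ab_i^2,\qquad m=\lceil2\lambda/\kappa\rceil .$$
Condition (1) follows from the AM–GM inequality. Since $T=2AB$ and $G\ge\sqrt{AB}\,\langle\mathbf a,\mathbf b\rangle$, we have $G/T\ge\kappa/2$. By Lemma 1, the output is statistically close to a product sample. Apply Lemma 2 to the whole protocol, including the initial exchange. □

By Remark 2, the first bound is optimal up to factors polynomial in $\lambda$, $\ell$ and $\log n$. For the cosine bound $\omega(1/\log n)$ suggested in [3], the second bound is $O(\log^2n)$.

## References

1. G. Asharov, A. Jain, A. López-Alt, E. Tromer, V. Vaikuntanathan, and D. Wichs. Multiparty computation with low communication, computation and interaction via threshold FHE. In *EUROCRYPT 2012*.
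2. R. Canetti. Security and composition of multiparty cryptographic protocols. *Journal of Cryptology*, 13(1):143–202, 2000.
3. S. G. Choi, D. Dachman-Soled, S. D. Gordon, L. Liu, and A. Yerukhimovich. Secure sampling with sublinear communication. In *TCC 2022*. Full version: IACR ePrint 2022/660.
4. N. Döttling, V. Goyal, G. Malavolta, and J. Raizes. Interaction-preserving compilers for secure computation. In *ITCS 2022*.
5. C. Gentry. Fully homomorphic encryption using ideal lattices. In *STOC 2009*.
6. P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
7. P. Indyk and D. Woodruff. Polylogarithmic private approximations and efficient matching. In *TCC 2006*.
8. Y. Ishai, T. Malkin, M. J. Strauss, and R. N. Wright. Private multiparty sampling and approximation of vector combinations. *Theor. Comput. Sci.*, 410(18):1730–1745, 2009.
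9. B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discret. Math.*, 5(4):545–557, 1992.
10. Y. Lindell and B. Pinkas. A proof of security of Yao's protocol for two-party computation. *Journal of Cryptology*, 22(2):161–188, 2009.
11. M. Naor and K. Nissim. Communication preserving protocols for secure function evaluation. In *STOC 2001*.
12. A. A. Razborov. On the distributional complexity of disjointness. *Theor. Comput. Sci.*, 106(2):385–390, 1992.
13. Z. Song, S. Xie, and S. Zhou. Towards sampling data structures for tensor products in turnstile streams. arXiv:2510.03678, 2025.
14. J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.
15. D. P. Woodruff. Near-optimal private approximation protocols via a black box transformation. In *STOC 2011*.

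## A Definitions

**Semi-honest security.** Consider a functionality that gives both parties an output $y$. A protocol securely realizes it if, for each $j$, there is an efficient simulator $\mathsf{Sim}$ with the following property. On all admissible inputs, $P_j$'s real view together with the real output is computationally indistinguishable from $(\mathsf{Sim}(x_j,y),y)$. With leakage $\rho$, the simulator also receives $\rho$. Distinguishers and IND-CPA adversaries are non-uniform. Security is preserved when sequential calls to ideal functionalities are replaced by protocols that securely realize them [2].

**The functionality $\mathcal F_{2PC}$.** It evaluates a given circuit on the parties' inputs and hands each party its designated output. Given oblivious transfer, Yao's protocol realizes it in constant rounds with $\mathrm{poly}(\lambda)$ bits per gate [10]. The circuit may be randomized. Its coins are then the XOR of uniform strings supplied by the two parties, and either string alone is independent of the coins.

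**FHE.** This is a public-key bit-encryption scheme in which any polynomial-size circuit can be evaluated gate by gate on ciphertexts, using only the public key. The result decrypts correctly except with negligible probability. Keys and ciphertexts, whether fresh or evaluated, have size $\mathrm{poly}(\lambda)$. IND-CPA security means that encryptions of any two strings of equal length are indistinguishable given the public key. The threshold FHE assumed in [3] gives such a scheme: run its setup and take both key shares together as the secret key.
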